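# On-line Backpropagation in Deep Logistic Networks with Noisy Labels Has No Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

On-line learning with a small constant step is usually pictured as a descent followed by stationary fluctuations around a good state. We show that for backpropagation this picture fails in the long run. Consider a fully connected logistic network with at least two hidden layers. It is trained on the square loss, without weight decay or projection, at any constant step below the stability bound of its linear output layer. Assume that the inputs are bounded, the labels have finite variance, and the examples have a density bounded below in a strip, however thin, around the graph of a continuous function. We prove that the process has no stationary distribution, and that it almost surely spends a vanishing fraction of its time in any bounded set. For almost every teacher with the architecture of the student, there is a positive error level, independent of the step and of the noise, which the student attains in at most $t^{o(1)}$ of its first $t$ steps. This holds even if the student starts at the teacher.

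**Keywords:** learning processes, recurrence, backpropagation, stationary distribution, saturation

## 1 Introduction

A learning process with a constant step and noisy examples cannot be expected to converge, so one asks instead where it spends its time. Mendelson and Nelken (2001) gave a method for proving that a target set is visited infinitely often. They applied it, among other rules, to stochastic gradient descent on a compact state space. Their method does not say how frequent the visits are, and they point to the absence of time estimates as its main drawback.

The customary answer is that the process approaches a stationary distribution, concentrated near minima of the error. This is the starting point of the analyses of Mandt et al. (2017) and Yaida (2019). Stationary behavior has been established for strongly convex errors (Dieuleveut et al., 2020) and for separable ones (Shirokoff and Zaleski, 2024). For coercive errors with nondegenerate noise, Azizian et al. (2024, 2025) describe the long run distribution and the time needed to reach a global minimum. An unregularized multilayer network satisfies none of these hypotheses.

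We prove that for deep logistic networks the conclusion itself is false. Suppose that there are at least two hidden layers and that the examples contain continuously distributed noise, as specified in Assumption 1 below. Then unmodified backpropagation on the square loss has no stationary distribution. This is so for all widths, for arbitrarily small steps and for arbitrarily small bounded noise.

Weights are known to diverge along minimizing sequences when the infimum of the error is not attained (Petersen et al., 2021). The present effect is different, since it occurs also when the student can represent the teacher exactly. For almost every teacher of the same architecture, the student comes within a fixed error of the teacher in at most $\exp(C(\log t)^{3/4})$ of its first $t$ steps. Its time averaged error therefore stays above a positive level, which is not lowered by reducing the step or the noise.

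The cause is saturation. Inactive units are a familiar symptom of prolonged training (Dohare et al., 2024), and in rectified linear networks an inactive layer is absorbing (Cheridito et al., 2021). A logistic layer can recover, but the time it needs is exponential in the depth of its saturation. We show that the improbability of a deep saturation is far too small to offset its duration.

The proof has three parts. First, we determine the states accessible by small steps. Zhao et al. (2025) posed the corresponding problem of finding all the invariant manifolds of an architecture, and solved it for generic networks with one hidden layer. We solve it for logistic networks of any depth. Second, we show that finitely many examples can make all the neurons of each layer act identically. Third, we construct a sequence of examples with alternating errors along which the weights of each layer grow like the square of those in the layer above. One more example then saturates the entire first layer.

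The results are asymptotic. We do not estimate the constants, and for a small step the first such event may occur only after an enormous time.

## 2 General Theory

Let $X_{n+1}=T(X_n,\omega_n)$ be a process on $\mathbb R^N$, where $T$ is continuous and the examples $\omega_n$ are independent with law $\nu$. Write $P_x$ for the law of the process started at $x$, and put
$$N_t(K)=\#\{0\le n<t: X_n\in K\}.$$
A stationary distribution is an invariant probability measure. The letters $c,C$ denote positive constants whose values may change.

**Definition 2.1.** *Let $0<\gamma<1$. The process stalls on a set $K$, with exponent $\gamma$, if there are $C$ and $t_0$ such that for all $x\in K$ and all integers $t\ge t_0$,*
$$P_x\big(\|X_n\|\ge\log t\ \text{ for all } n\in[\log t,\,t]\big)\ \ge\ \exp\big(-C(\log t)^\gamma\big).\tag{1}$$

The right side of (1) decays more slowly than any power of $t$. The next theorem is a quantitative form of the standard fact that traps with infinite mean lifetime prevent equilibrium (compare Bouchaud, 1992).

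**Theorem 2.2.** *The following hold for every initial distribution.*

*(i) If the process stalls on a bounded Borel set $K$, there is a constant $C$ such that $\mathbb E N_t(K)\le \exp(C(\log t)^\gamma)$ for $t\ge2$. Almost surely, $N_t(K)\le\exp(C(\log t)^\gamma)$ for all large $t$.*

*(ii) If the process stalls on every single point, then it has no stationary distribution. Almost surely, $N_t(K)/t\to0$ for every bounded $K$.*

**Proof:** (i) Let $t\ge t_0$ be so large that $K\subset\{\|x\|<\log t\}$, and let $p$ be the right side of (1). Let $\tau_1$ be the first visit to $K$, and $\tau_{j+1}$ the first visit at or after time $\tau_j+\lceil\log t\rceil$. By the strong Markov property, $P(\tau_{j+1}<t)\le(1-p)P(\tau_j<t)$. Hence $\mathbb EN_t(K)\le\lceil\log t\rceil/p$. The almost sure bound follows, with a larger $C$, from Markov's inequality and the Borel–Cantelli lemma along $t=2^j$.

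(ii) Let $K_j$ be the set of $x$ with $\|x\|\le j$ for which (1) holds with $C=t_0=j$. These Borel sets cover $\mathbb R^N$. If $\pi$ is stationary, then starting from $\pi$ gives $\mathbb EN_t(K_j)=t\pi(K_j)$. By (i), $\pi(K_j)=0$ for all $j$, which is impossible.

Let $Q$ be the transition operator. For a compactly supported continuous $\varphi\ge0$, the strong law for bounded martingale differences gives
$$\frac1t\sum_{n<t}(Q\varphi-\varphi)(X_n)\to0\quad\text{almost surely.}$$
By separability this holds for all such $\varphi$ at once. Let $\pi$ be a vague limit of the empirical measures of the orbit. Since $Q\varphi$ is continuous and nonnegative, $\int Q\varphi\,d\pi\le\int\varphi\,d\pi$. Thus $\pi Q\le\pi$. The two measures have the same finite mass, so they are equal. Hence $\pi=0$, which proves the last assertion. ■

## 3 Backpropagation

### 3.1 The learning process

The network has $d\ge1$ inputs, $L$ hidden layers of widths $m_1,\dots,m_L\ge1$, and one linear output neuron, so $m_{L+1}=1$. Neuron $i$ computes
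$$z_i=b_i+\sum_jw_{ij}h_j,$$
where $j$ runs over the preceding layer. For an input node $h_j=v_j$. For a hidden neuron $h_j=\sigma(z_j)$, where $\sigma(z)=1/(1+e^{-z})$.

The state $x\in\mathbb R^N$ lists all the weights and biases, and $f_x(v)$ is the value of $z$ at the output. Put $\delta_i=\partial f/\partial b_i$. Then $\delta=1$ at the output, and
$$\delta_i=\sigma'(z_i)\sum_kw_{ki}\delta_k\quad(i\text{ hidden}),\qquad \frac{\partial f}{\partial w_{ij}}=\delta_ih_j .$$
Write $g_v(x)=\nabla_xf_x(v)$. On-line backpropagation is the process
$$T\big(x,(v,y)\big)=x+\varepsilon\big(y-f_x(v)\big)g_v(x).\tag{2}$$

**Assumption 1.** *(a) $L\ge2$ and $0<\varepsilon<2/(m_L+1)$.*

*(b) The inputs lie in a nonempty compact set $V\subset\mathbb R^d$ which is the closure of its interior, and $\mathbb E y^2<\infty$. For some continuous $y^*$ and some $\eta>0$, the law $\nu$ dominates a positive multiple of Lebesgue measure on $\{(v,y):v\in V,\ |y-y^*(v)|<\eta\}$.*

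For instance, $v$ may be uniform on a cube, and $y$ may be the output of a teacher plus uniform or Gaussian noise. We put
$$\gamma=3/2^L\le 3/4,\qquad R=\max_{v\in V}\|v\|.$$
A state *has twins* if two neurons of one hidden layer compute the same function of $v$. Such states form a closed set, which has measure zero by Lemma A.1(b).

**Theorem 3.1.** *Under Assumption 1 the process (2) has no stationary distribution. From every initial state, almost surely, $N_t(K)/t\to0$ for every bounded $K$. If $K$ is compact and contains no state with twins, then*
$$N_t(K)\le\exp\big(C(\log t)^\gamma\big)\tag{3}$$
*in expectation for $t\ge2$, and almost surely for all large $t$.*

**Theorem 3.2.** *Fix the architecture, with $L\ge2$, and the set $V$. For Lebesgue almost every teacher $x^*\in\mathbb R^N$ there is $c>0$ such that*
$$K=\Big\{x:\int_V(f_x-f_{x^*})^2\,dv\le c\Big\}$$
*satisfies (3) for every $\varepsilon$ and $\nu$ allowed by Assumption 1, and for every initial state. The constant $C$ may depend on $\varepsilon$ and $\nu$, but $c$ does not.*

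The case of interest is the one in which the labels are noisy values of $f_{x^*}$. Theorem 3.1 follows at once from Theorem 2.2 and the next estimate.

**Theorem 3.3.** *Under Assumption 1, for every $x$ there are $C$ and $t_0$ such that for $t\ge t_0$ the following event has $P_x$-probability at least $\exp(-C(\log t)^\gamma)$: for all $n\in[\log t,t]$,*
$$\|X_n\|\ge\log t\qquad\text{and}\qquad \max_Vf_{X_n}-\min_Vf_{X_n}\le 1/t.$$
*The constants can be chosen uniformly on any compact set of states without twins.*

We prove Theorem 3.3 in Sections 3.2–3.5, and Theorem 3.2 in Section 3.6.

### 3.2 States accessible by small steps

In this section and the next, $V_0\subset V$ is an open ball and $U$ is a bounded open interval, such that $\nu$ dominates a positive multiple of Lebesgue measure on $V_0\times U$. Examples in $V_0\times U$ are called *admissible*. Fix $v_*\in V_0$ and $y_0\in U$, and put
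$$\Omega=\{x:f_x(v_*)\in U\}.$$

A *partition* $\mathcal C$ divides each hidden layer into classes. Each input node, and the output, is a class by itself. A state is *balanced* for $\mathcal C$ if any two neurons of one class have

- the same bias,
- the same total weight from each class of the layer below, and
- the same total weight to each class of the layer above.

The balanced states form a linear space $\mathcal L(\mathcal C)$. Let $\mathcal B(\mathcal C)$ be the subspace on which $b_i$ and $w_{ij}$ depend only on the classes of $i$ and $j$. The invariance of spaces of this kind is known (Chen et al., 2023; Joudaki et al., 2025), and we recall the reason.

Averaging each block of weights writes a balanced state as $x=\bar x+x^0$. Here $\bar x\in\mathcal B(\mathcal C)$, while $x^0$ has zero biases and zero row and column sums in every block. By induction up the layers for $z_i$, and then down for $\delta_i$, these functions depend only on the class of $i$ and are the same for $x$ and $\bar x$. Hence $g_v(x)=g_v(\bar x)\in\mathcal B(\mathcal C)$. So $x+\mathcal B(\mathcal C)$ is invariant under (2) and under the flows of the fields $g_v$.

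On this affine space, $f_x$ is computed by a *quotient network* with one neuron for each class. Its weights are $w_{IJ}=\sum_{j\in J}w_{ij}$, where $i\in I$. Its parameters are affine coordinates on $x+\mathcal B(\mathcal C)$.

The *control orbit* of $x$ under a family of vector fields is the set of points reached by following these fields in succession, forward or backward. By the *restricted fields* we mean the fields $g_v$, $v\in V_0$, each restricted to the open set $\{x\in\Omega:f_x(v)\in U\}$.

**Theorem 3.4.** *For any depth and widths, each state $x$ has a coarsest partition $\mathcal C(x)$ for which it is balanced. The control orbit of $x$ under the fields $g_v$, $v\in\mathbb R^d$, is*
$$S(x)=\{x'\in x+\mathcal B(\mathcal C(x)):\ \mathcal C(x')=\mathcal C(x)\}.$$
*If $x\in\Omega$, its control orbit under the restricted fields is $S(x)\cap\Omega$.*

In other words, balanced classes are the only obstruction to control. The proof is in the appendix. Label noise allows the process to imitate the restricted flows, although $\varepsilon$ is fixed.

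**Lemma 3.5.** *Let $x\in\Omega$ and $x'\in S(x)\cap\Omega$. A finite sequence of admissible examples takes $x$ exactly to $x'$. If $S(x)$ is open in $\mathbb R^N$, then all states near $x$ can be taken to $x'$ by sequences of one length, whose examples lie in one compact subset of $V_0\times U$.*

**Proof:** Put $\mathcal B=\mathcal B(\mathcal C(x))$. We use Theorem 3.4 and the orbit theorem, which is stated in Section A.1. They give a composition $\Psi(x,\tau)$ of restricted flows, run for times $\tau=(\tau_1,\dots,\tau_r)$, such that $\Psi(x,\tau^0)=x'$ and $\partial_\tau\Psi(x,\tau^0)$ maps onto $\mathcal B$.

Replace the $j$-th flow by $k$ Euler steps of size $\tau_j/k$. The resulting maps $\Psi_k$ converge to $\Psi$ in $C^1$ near $(x,\tau^0)$, and $\Psi_k(x,\tau)\in x+\mathcal B$. By the inverse function theorem, for large $k$ the equation $\Psi_k(x,\tau)=x'$ has a solution near $\tau^0$. If $\mathcal B=\mathbb R^N$, the same is true for all initial states near $x$.

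An Euler step along $g_v$ from a state $\tilde x$ is the step (2) with the label $f_{\tilde x}(v)+\tau_j/(k\varepsilon)$. For large $k$, and for initial states and times close to $(x,\tau^0)$, these labels lie in a compact subset of $U$. ■

### 3.3 Merging neurons

Flows cannot change $\mathcal C(x)$. The discrete process can, because its steps need not be invertible where the weights are large.

**Lemma 3.6.** *Let $x\in\Omega$, and let $I\ne I'$ be classes of $\mathcal C(x)$ in the same layer. A finite sequence of admissible examples takes $x$ to a state which is balanced for the partition obtained by uniting $I$ and $I'$.*

**Proof:** Let the layer be $\ell$, and write $x=\bar x+x^0$ as above. We construct a new state $\bar x'\in\mathcal B(\mathcal C(x))$. All activities below are evaluated at the input $v_*$.

Prescribe distinct positive values $z_J$ for the hidden classes, and the value $y_0$ for the output. Give the value $1$ to every weight which neither enters nor leaves $I\cup I'$. Let $\hat h$ be the vector of outputs of layer $\ell-1$, with a $1$ appended. Let $\delta$ be the vector of the $\delta_k$ in layer $\ell+1$. Both vectors are now determined, and $\delta\neq0$.

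Give each neuron of $I$ the incoming weights and bias $z_I\hat h/\|\hat h\|^2$, and the outgoing weights $c_I\delta$. Do the same for $I'$. For any numbers $c_I,c_{I'}$, the remaining biases can be chosen to realize the prescribed values. Since these values are distinct, $x'=\bar x'+x^0$ belongs to $S(x)\cap\Omega$. It can therefore be reached by Lemma 3.5.

Now present $(v_*,y)$, where $y\in U$ and $s=\varepsilon(y-y_0)\ne0$. In $\bar x'$, the incoming and outgoing vectors of a neuron of $I$ become
$$\Big(\frac{z_I}{\|\hat h\|^2}+s\,c_I\,\sigma'(z_I)\|\delta\|^2\Big)\hat h\qquad\text{and}\qquad\big(c_I+s\,\sigma(z_I)\big)\delta .$$
Equating them with those of $I'$ gives two linear equations for $c_I,c_{I'}$. The system is nonsingular because $\sigma'(z_I)\ne\sigma'(z_{I'})$. With this choice the image of $\bar x'$ is balanced for the coarser partition. So is $x^0$, and hence so is their sum. ■

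Call a state *collapsed* if it is balanced for the partition with one class in each hidden layer. Its quotient is a *chain*, that is, a network of width one.

**Proposition 3.7.** *Fix a chain whose output at $v_*$ lies in $U$. From every state $x$, a finite sequence of admissible examples leads exactly to a collapsed state with this quotient. If $x$ ranges over a compact set without twins, we can use a single final state, sequences of bounded length, and examples in a compact subset of $V_0\times U$.*

**Proof:** We first show that $\Omega$ can be reached from any state. Let $A$ be the vector of output weights and output bias. Let $\hat h$ be the output of layer $L$ with a $1$ appended, so that $\|\hat h\|^2\le m_L+1$. Put $A^*=(0,y_0)$.

Present $(v_*,y_0)$ repeatedly. Whatever happens in the hidden layers, the residual is $r=(A-A^*)\cdot\hat h$, and
$$\|A_{\rm new}-A^*\|^2=\|A-A^*\|^2-\varepsilon\big(2-\varepsilon\|\hat h\|^2\big)r^2 .$$
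By Assumption 1(a), $\sum r^2<\infty$. So the state enters $\Omega$.

The number of classes never increases along an orbit of (2). Alternating the last argument with Lemma 3.6, we reach a collapsed state in $\Omega$. For such a state $S$ is the whole affine space, and Lemma 3.5 leads to the required quotient.

For the uniform statement, let $G$ be the set of states for which all classes of $\mathcal C(x)$ are singletons. It contains the states without twins, and it is the complement of finitely many proper subspaces. Moreover, $S(x)=G$ for $x\in G$.

If $x\in G$, then as $y$ varies $T(x,(v_*,y))$ stays on a line through $x$. This line meets each of the removed subspaces at most once. Hence, after small successive changes in the labels, the sequence which takes $x$ into $\Omega$ takes it into $\Omega\cap G$. By continuity and Lemma 3.5, a neighborhood of $x$ can be taken uniformly to one fixed point of $\Omega\cap G$. From that point use one fixed sequence. A finite covering completes the proof. ■

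### 3.4 Growth of the weights

Write a chain as
$$z_1=w\cdot v+b_1,\qquad u_\ell=\sigma(z_{\ell-1}),\quad z_\ell=a_\ell u_\ell+b_\ell\quad(2\le\ell\le L+1).$$
Put $G_\ell=\prod_{j>\ell}a_ju_j(1-u_j)$. In a collapsed state, each neuron of layer $\ell$ has $\delta=G_\ell/m_\ell$. An example with $s=\varepsilon(y-f_x(v))$, which we call its *kick*, changes the quotient by
$$\Delta(w,b_1)=\frac{sG_1}{m_1}(v,1),\qquad \Delta(a_\ell,b_\ell)=\frac{sG_\ell}{m_\ell}(m_{\ell-1}u_\ell,1).\tag{4}$$

Suppose that the weights are large and the input leaves every neuron unsaturated. Then the step in each layer is nearly perpendicular to the parameters of that layer, and perpendicular steps increase the norm. This effect is familiar for scale invariant networks (Arora et al., 2019). The difficulty here is to keep all the layers unsaturated simultaneously, using only bounded kicks. We do so by finding a self-similar mode of growth. The following lemma, proved in the appendix, turns it into an exact orbit.

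**Lemma 3.8.** *Let $\Phi$ be a smooth vector field with $\Phi(\xi^*)=0$. Let $F_n$ be continuous maps with $F_n(\xi)=\xi+\Phi(\xi)/n+O(n^{-3/2})$, uniformly near $\xi^*$. Then for all large $n_0$ there is a sequence $\xi^n\to\xi^*$ with $\xi^{n+1}=F_n(\xi^n)$ for $n\ge n_0$.*

**Proposition 3.9.** *One can choose $V_0,U,v_*$, and a chain whose output at $v_*$ lies in $U$, with the following property. Start from any collapsed state with this quotient. For all large $k$ there is an event of probability at least $\exp(-Ck^{3/2})$, determined by a fixed number $k'\le2k$ of examples, on which:*

*(i) these examples are admissible, and $\|X_n\|\le k^C$ for $n\le k'$;*

*(ii) at time $k'$, every neuron of the first layer satisfies $z_i\le-ck^{2^{L-1}}$ on $V$.*

**Proof:** Choose $\bar v\in V$ with $\|\bar v\|=R$, and put $e=\bar v/R$. Let $v_0$ be an interior point of $V$, to be fixed near $\bar v$ in Step 3. Put
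$$u_1=e\cdot v_0,\qquad e'=e+u_1v_0,\qquad y_0=y^*(v_0),\qquad s=\varepsilon\eta/4 .$$
Let $U=(y_0-\eta/2,\,y_0+\eta/2)$. Let $V_0\subset V$ be a ball around $v_0$ on which $|y^*-y_0|<\eta/2$.

*Step 1: scaling.* Put $\kappa_\ell=2^{L+1-\ell}$, so that $\sum_{j>\ell}\kappa_j=\kappa_\ell-1$. For $\theta>0$ use the coordinates
$$\xi_1=\theta^{\kappa_1}(w,b_1),\qquad\xi_\ell=(p_\ell,q_\ell)=\theta^{\kappa_\ell}(a_\ell,b_\ell)\quad(\ell\ge2).$$
The *nominal input* is the point $v$ of the line $v_0+\mathbb Re'$ at which the output is $y_0$. It is found from the top down:
$$u_{L+1}=\frac{\theta y_0-q_{L+1}}{p_{L+1}},\qquad u_\ell=\frac{\theta^{\kappa_\ell}\sigma^{-1}(u_{\ell+1})-q_\ell}{p_\ell}\ \ (2\le\ell\le L),\qquad \xi_1\cdot(v,1)=\theta^{\kappa_1}\sigma^{-1}(u_2).\tag{5}$$
We shall work near a point $\xi^*$ of the form
$$\xi_1^*=p_1(e,-u_1),\qquad\xi^*_\ell=p_\ell(1,-u_\ell)\quad(\ell\ge2),\tag{6}$$
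where all $p_\ell>0$, and $0<u_\ell<1$ for $\ell\ge2$. Since $e\cdot e'=1+u_1^2>0$, the solution of (5) is smooth in $(\xi,\theta)$ near $(\xi^*,0)$. At that point $v=v_0$.

By (4), the nominal input with a kick $s'$ acts exactly as $\xi\mapsto\xi+\theta s'Y(\xi,\theta)$, where
$$Y_1=\frac{\Gamma_1}{m_1}(v,1),\qquad Y_\ell=\frac{\Gamma_\ell}{m_\ell}(m_{\ell-1}u_\ell,1),\qquad\Gamma_\ell=\prod_{j>\ell}p_ju_j(1-u_j).$$

Round $n$ uses the scale $\theta=n^{-1/2}$. It consists of two nominal inputs, with the kicks $s+\lambda\theta$ and $-s$, where $\lambda$ is a constant to be chosen. We then pass to the scale $(n+1)^{-1/2}$. Let a dot denote differentiation along the field $Y(\cdot,0)$. By Taylor's formula, round $n$ is a map $F_n$ as in Lemma 3.8, with
$$\Phi_\ell=\lambda Y_\ell-s^2\dot Y_\ell-\tfrac12\kappa_\ell\,\xi_\ell\qquad(\text{at }\theta=0).$$

*Step 2: a zero of $\Phi$.* At a point (6) put
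$$\alpha_\ell=\frac{\Gamma_\ell}{m_\ell p_\ell},\qquad\mu_1=\frac{1+\|v_0\|^2}{1+u_1^2},\qquad\mu_\ell=m_{\ell-1}\quad(\ell\ge2).$$
The formula for $Y$ and differentiation of (5) at $\theta=0$ give
$$\dot v=-\mu_1\alpha_1e',\qquad \frac{\dot p_\ell}{p_\ell}=\mu_\ell\alpha_\ell u_\ell,\qquad\dot u_\ell=-\alpha_\ell(1+\mu_\ell u_\ell^2)\quad(\ell\ge2).\tag{7}$$
Suppose that for all $\ell=1,\dots,L+1$,
$$s^2\mu_\ell\alpha_\ell^2=\frac{\kappa_\ell}2,\qquad\frac{\dot\Gamma_\ell}{\Gamma_\ell}=\frac\lambda{s^2}+\mu_\ell\alpha_\ell u_\ell .\tag{8}$$
Then substitution gives
$$\Phi_1=\tfrac12\kappa_1p_1\big[-u_1(v_0,1)+(e',0)-(e,-u_1)\big]=0,$$
$$\Phi_\ell=\tfrac12\kappa_\ell p_\ell\big[-u_\ell(\mu_\ell u_\ell,1)+(1+\mu_\ell u_\ell^2,\,0)-(1,-u_\ell)\big]=0\quad(\ell\ge2).$$

It remains to solve (8). Its first equation prescribes $\alpha_\ell>0$. Since $\Gamma_{L+1}=1$, its second equation for $\ell=L+1$ merely defines $\lambda$. By (7) and the identity $\Gamma_{\ell-1}=\Gamma_\ell\, p_\ell u_\ell(1-u_\ell)$, the remaining equations are equivalent to
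$$\frac{\mu_{\ell-1}\alpha_{\ell-1}}{\alpha_\ell}\,u_{\ell-1}=2\mu_\ell u_\ell+\frac{(1+\mu_\ell u_\ell^2)(2u_\ell-1)}{u_\ell(1-u_\ell)},\qquad2\le\ell\le L+1.\tag{9}$$
The right side runs from $-\infty$ to $+\infty$ as $u_\ell$ runs over $(0,1)$. So (9) can be solved successively for $u_2,\dots,u_{L+1}$. Finally define $p_\ell=\Gamma_\ell/(m_\ell\alpha_\ell)$ from the top down. This gives a zero $\xi^*$ of $\Phi$.

The ratios of the $\alpha_\ell$ are bounded above and below, uniformly in $v_0\in V$. By (9), the numbers $u_2,\dots,u_{L+1}$ therefore lie in a compact subset of $(0,1)$ which does not depend on $v_0$.

*Step 3: the last example.* Write $u$ for the value of $u_{L+1}$ at $\xi^*$, and let $u<u'<1$. The last example has the label $y_0$. Its input is defined by (5), with the first equation replaced by $u_{L+1}=u'$. As $(\xi,\theta)\to(\xi^*,0)$, its kick multiplied by $\theta$ tends to $-\varepsilon p_{L+1}(u'-u)$. By (4), after this example the function $\theta^{\kappa_1}z_1$ tends to $p_1\psi$, uniformly on $V$, where
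$$\psi(v)=e\cdot(v-v_0)-c_0(v_0\cdot v+1),\qquad c_0=\varepsilon\,\frac{\alpha_1}{\alpha_{L+1}}\,(u'-u)\,\frac{u'(1-u')}{u(1-u)}.$$
By the uniformity in Step 2, some value $c_0\in(0,1/R]$ can be realized for every $v_0$ by a suitable $u'$. Fix this value. If $v_0$ is replaced by $\bar v=Re$, then on $V$
$$\psi(v)=(1-c_0R)\,e\cdot v-R-c_0\le-c_0(1+R^2)<0 .$$
We now fix the interior point $v_0$ so close to $\bar v$ that $\max_V\psi<0$.

*Step 4: the probability.* Let $(\xi^n)_{n\ge n_0}$ be given by Lemma 3.8. By discarding initial terms, we may assume that this orbit stays well inside a neighborhood of $\xi^*$ on which $Y$ is smooth and all nominal examples lie in a compact subset of $V_0\times U$. The required chain is the one with coordinates $\xi^{n_0}$ at the scale $n_0^{-1/2}$. The point $v_*$ is its nominal input.

Run the rounds $n_0,\dots,k-1$, followed by the last example. Consider the event that each actual example is within $\rho=\exp(-C_1\sqrt k)$ of the nominal example *computed from the current state*. As long as the state stays in the above neighborhood, each of these requirements has conditional probability at least $c\rho^{d+1}$.

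For admissible examples, the derivatives of $T$ are bounded by a polynomial in $\|x\|$. The weights are bounded by a power of $k$. So each inexact example causes an error of at most $k^C\rho$ in $\xi$. The nominal steps of round $n$ have Lipschitz constants at most $1+Cn^{-1/2}$ in $\xi$, and the change of scale is a contraction. By induction, the distance from the exact orbit never exceeds
$$2k\cdot k^C\rho\prod_{n<k}(1+Cn^{-1/2})^2\le\rho\,e^{C\sqrt k}.$$
For large $C_1$ this tends to zero, so the state does stay in the neighborhood.

The event has probability at least $(c\rho^{d+1})^{2k}\ge\exp(-Ck^{3/2})$, and (i) holds on it. By Step 3, the final state satisfies $z_1\le-ck^{\kappa_1/2}$ on $V$. Since $\kappa_1=2^L$, this is (ii). ■

### 3.5 Saturation

**Lemma 3.10.** *There is $D\ge\sqrt{1+R^2}$ such that the following holds for large $t$. Suppose that $\|x\|\le t$, and that $z_i\le-D\log t-1$ on $V$ for every neuron of the first layer. Then with $P_x$-probability at least $1/2$, at all times $n\le t$ these neurons satisfy $z_i\le-D\log t$ on $V$, and $f_{X_n}$ varies by at most $1/t$ on $V$.*

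**Proof:** Let $A$ and $\hat h$ be as in the proof of Proposition 3.7, and put $r=A\cdot\hat h-y$. By Assumption 1(a),
$$\|A_{\rm new}\|^2=\|A\|^2-\varepsilon(2-\varepsilon\|\hat h\|^2)r^2-2\varepsilon ry\le\|A\|^2+Cy^2 .$$
With probability at least $1/2$ we have $\sum_{n<t}y_n^2\le2t\,\mathbb Ey^2$. On this event the output parameters and the residuals are $O(t)$ up to time $t$.

The increment of any layer is bounded by $|r|$ times a polynomial in the weights of the higher layers. Going down the layers, we see that all weights are bounded by a fixed power of $t$ up to time $t$. This power does not depend on $D$.

Both $\sigma(z)$ and $\sigma'(z)$ are at most $e^z$. Hence there is $M$, independent of $D$, with the following property. As long as the first layer satisfies $z_i\le-D\log t$ on $V$, one step changes these functions by at most $t^{M-D}$, and the output varies on $V$ by at most $t^{M-D}$. Take $D\ge M+2$. The total change in $t$ steps is then less than $1$, and the claim follows by induction on $n$. ■

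**Proof of Theorem 3.3:** Take the chain of Proposition 3.9. By Proposition 3.7, a sequence of $j$ admissible examples takes $x$ to a collapsed state $\tilde x$ with this quotient. Since $T$ is smooth, for small $\rho$ we have
$$P_x(\|X_j-\tilde x\|\le\rho)\ge c\rho^{j(d+1)}.$$

From time $j$ on, compare the process with a copy started at $\tilde x$ and given the same examples. On the event of Proposition 3.9 for the copy, each step multiplies their distance by at most $k^C$, as long as that distance is at most $1$. Take $\rho=k^{-2Ck}$. Then the distance remains at most $1$ for all $k'$ steps. The two events are independent, so together they have probability at least
$$\exp(-Ck\log k-Ck^{3/2})\ge\exp(-C'k^{3/2}).$$

Let $k$ be the least integer with $ck^{2^{L-1}}\ge2D\log t$, where $c$ is the constant of Proposition 3.9(ii). Then $k^{3/2}=O((\log t)^\gamma)$. For large $t$ we have $j+k'\le\log t$, and $X_{j+k'}$ satisfies the hypotheses of Lemma 3.10. That lemma gives the bound on the variation of the output. It also gives $\|X_n\|\ge\log t$, because $|z_i(v)|\le\sqrt{1+R^2}\,\|X_n\|$ in the first layer.

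The uniformity follows from the last assertion of Proposition 3.7. ■

**Remark 1.** The theorems remain true for mini-batches of any fixed size. A batch of identical examples acts as a single example. Requiring every member of a batch to be close to the prescribed example only raises the probabilities above to a fixed power. The bound on $\|A\|^2$ in Lemma 3.10 passes to averages by convexity.

### 3.6 Learning from a teacher

We use some standard facts about sets definable from the real field and the exponential function (Wilkie, 1996; van den Dries, 1998, Chapters 3–4). Such sets are Borel and have a dimension. Definable maps do not increase the dimension, and a definable subset of $\mathbb R^N$ of dimension less than $N$ has measure zero. For a nonempty definable set $Z$, $\dim(\overline Z\setminus Z)<\dim Z$.

**Proof of Theorem 3.2:** By Theorem 3.1, it suffices to show that for almost every $x^*$ and small $c$, the set $K$ is compact and contains no state with twins.

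For $\mathbf v=(v^1,\dots,v^N)\in V^N$ put $H_{\mathbf v}(x)=(f_x(v^1),\dots,f_x(v^N))$. Let $Z_{\mathbf v}\subset\mathbb R^N$ consist of the values of $H_{\mathbf v}$ at states with twins, together with all finite limits of $H_{\mathbf v}(x_j)$ along sequences with $\|x_j\|\to\infty$.

The first part of $Z_{\mathbf v}$ is a smooth image of a null set. The second is a projection of $\overline Z\setminus Z$, where
$$Z=\big\{\big(x/\sqrt{1+\|x\|^2},\,H_{\mathbf v}(x)\big):x\in\mathbb R^N\big\}$$
has dimension $N$. So $Z_{\mathbf v}$ has measure zero.

Take a state with positive weights and rationally independent rows. By Lemma A.1(b), the $N$ partial derivatives of $f_x$ at this state are linearly independent functions of $v$. By analyticity, for almost every $\mathbf v$ the Jacobian of $H_{\mathbf v}$ is nonzero almost everywhere. For such $\mathbf v$, the set $H_{\mathbf v}^{-1}(Z_{\mathbf v})$ is null. The relation $H_{\mathbf v}(x^*)\in Z_{\mathbf v}$ is definable, so Fubini's theorem applies. It shows that almost every $x^*$ satisfies
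$$H_{\mathbf v}(x^*)\notin Z_{\mathbf v}\quad\text{for almost every }\mathbf v.\tag{10}$$

Fix such a teacher. If $K$ were unbounded for every $c$, there would be states with $\|x_j\|\to\infty$ and $f_{x_j}\to f_{x^*}$ in $L^2(V)$. A subsequence would converge almost everywhere, contrary to (10). Thus $K$ is compact for small $c$. If all these nested compact sets contained states with twins, then some state with twins would compute $f_{x^*}$. This also contradicts (10). ■

## 4 Concluding Remarks

On a compact state space a continuous learning rule always has a stationary distribution. Our results show that for deep logistic networks, confining the weights to a compact set changes the long run behavior in an essential way. Under Assumption 1, the unconfined process visits a small neighborhood of a generic teacher less often than any positive power of the time.

Several questions remain. We do not know whether bounded sets are visited infinitely often or only finitely often. Theorem 3.1 allows arbitrary widths, but Theorem 3.2 does not cover a student wider than its teacher, whose weights may be unbounded while its error is small. With one hidden layer our construction gives the exponent $\gamma=3/2$, which is of no use. Finite training sets are not covered.

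The choice of the logistic function also matters. With the hyperbolic tangent, the states in which only the output bias is nonzero form an invariant set, and this set carries a stationary distribution.

## References

- Arora S, Li Z, Lyu K (2019) Theoretical analysis of auto rate-tuning by batch normalization, *International Conference on Learning Representations*
- Ax J (1971) On Schanuel's conjectures, *Annals of Mathematics*, Vol 93, 252–268
- Azizian W, Iutzeler F, Malick J, Mertikopoulos P (2024) What is the long-run distribution of stochastic gradient descent? A large deviations analysis, *International Conference on Machine Learning*
- Azizian W, Iutzeler F, Malick J, Mertikopoulos P (2025) The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations, arXiv:2503.16398
- Bouchaud JP (1992) Weak ergodicity breaking and aging in disordered systems, *Journal de Physique I*, Vol 2, 1705–1713
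- Chen F, Kunin D, Yamamura A, Ganguli S (2023) Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks, arXiv:2306.04251
- Cheridito P, Jentzen A, Rossmannek F (2021) Non-convergence of stochastic gradient descent in the training of deep neural networks, *Journal of Complexity*, Vol 64
- Dieuleveut A, Durmus A, Bach F (2020) Bridging the gap between constant step size stochastic gradient descent and Markov chains, *Annals of Statistics*, Vol 48, 1348–1382
- Dohare S, et al. (2024) Loss of plasticity in deep continual learning, *Nature*, Vol 632, 768–774
- van den Dries L (1998) *Tame Topology and O-minimal Structures*, Cambridge University Press
- Fefferman C (1994) Reconstructing a neural net from its output, *Revista Matemática Iberoamericana*, Vol 10, 507–555
- Fukumizu K (1996) A regularity condition of the information matrix of a multilayer perceptron network, *Neural Networks*, Vol 9, 871–879
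- Grohs P, Trödler M (2026) Full rank and stable sampling of tanh networks, arXiv:2611.25867
- Joudaki A, et al. (2025) Barriers for learning in an evolving world: mathematical understanding of loss of plasticity, arXiv preprint
- Mandt S, Hoffman MD, Blei DM (2017) Stochastic gradient descent as approximate Bayesian inference, *Journal of Machine Learning Research*, Vol 18
- Mendelson S, Nelken I (2001) Recurrence methods in the analysis of learning processes, *Neural Computation*, Vol 13, 1839–1861
- Petersen P, Raslan M, Voigtlaender F (2021) Topological properties of the set of functions generated by neural networks of fixed size, *Foundations of Computational Mathematics*, Vol 21, 375–444
- Shirokoff D, Zaleski P (2024) Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions, arXiv:2409.12243
- Sussmann HJ (1973) Orbits of families of vector fields and integrability of distributions, *Transactions of the AMS*, Vol 180, 171–188
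- Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *Journal of the AMS*, Vol 9, 1051–1094
- Yaida S (2019) Fluctuation-dissipation relations for stochastic gradient descent, *International Conference on Learning Representations*
- Zhao J, Luo T, Zhang Y (2025) Architecture induces structural invariant manifolds of neural network training dynamics, arXiv:2510.09564

## A Appendix

### A.1 Proof of Theorem 3.4

We use two classical results.

*The orbit theorem* (Sussmann, 1973). Every control orbit $M$ of a family of locally defined analytic vector fields is a connected immersed analytic submanifold, to which the fields are tangent. Any point of $M$ can be taken to any other by a composition of flows whose derivative with respect to the flow times has rank $\dim M$.

*Ax's theorem* (Ax, 1971, Theorem 3). Let $\zeta_1,\dots,\zeta_m$ be analytic functions on $\mathbb R^d$ which are linearly independent over $\mathbb Q$ modulo constants. Then the field generated by the $\zeta_i$ and the $e^{\zeta_i}$ has transcendence degree over $\mathbb R$ at least $m$ plus the generic rank of the Jacobian of $(\zeta_i)$.

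Part (b) of the next lemma concerns the nonsingularity of the Fisher matrix. Results of this type are due to Fukumizu (1996) for one hidden layer, and to Grohs and Trödler (2026) for deep tanh networks. The use of poles is in the spirit of Fefferman (1994).

**Lemma A.1.** *Fix a state, and regard all quantities as functions of $v$.*

*(a) Take neurons of one hidden layer whose $z_i$ are nonconstant and satisfy $z_i\neq\pm z_{i'}$ for $i\ne i'$. Then $1$ and their outputs $h_i$ are linearly independent. So are their $\delta_i$, provided that none vanishes identically.*

*(b) Suppose that in each hidden layer the rows $(w_{ij})_j$ are linearly independent over $\mathbb Q$. Then the inputs and all the hidden outputs are algebraically independent. If moreover no $\delta_i$ vanishes identically, then the partial derivatives of $f_x$ with respect to the parameters are linearly independent.*

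**Proof:** For each hidden layer choose integer combinations $\zeta^\ell=(\zeta^\ell_1,\zeta_2^\ell,\dots)$ of its $z_i$ which form a basis of the group they generate modulo constants. Then $z_i=k_i\cdot\zeta^\ell+c_i$ with integer vectors $k_i$. Thus $h_i$ is a rational function of the exponentials $e^{\zeta^\ell}$.

We claim that $v,e^{\zeta^1},\dots,e^{\zeta^\ell}$ are algebraically independent. Assume this for $\ell-1$. The families $\zeta^1,\dots,\zeta^\ell$ are rational functions of $v,e^{\zeta^1},\dots,e^{\zeta^{\ell-1}}$ respectively, and these are disjoint groups of independent variables. So the families are jointly independent over $\mathbb Q$ modulo constants.

Let $r$ be the rank of the affine map $\zeta^1$. The field in Ax's theorem is generated by the exponentials together with $\zeta^1$, which has transcendence degree $r$. The Jacobian has rank at least $r$. Hence the exponentials are algebraically independent over $\mathbb R(\zeta^1)$. After a linear change of coordinates they do not depend on the other $d-r$ coordinates of $v$, so they are independent over $\mathbb R(v)$. This proves the claim.

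(a) We have $\delta_i=\sigma'(z_i)Q_i$, where $Q_i$ involves only the exponentials of higher layers. By the claim, in a linear relation we may replace those exponentials by positive numbers at which no $Q_i$ vanishes. We may also let $\zeta^\ell$ run along a generic line through the origin. A nontrivial relation of either kind then yields one among $1$ and the functions $\sigma(a_i\tau+c_i)$, or among the functions $\sigma'(a_i\tau+c_i)$. Here $a_i\ne0$ and $(a_i,c_i)\ne\pm(a_{i'},c_{i'})$.

Among the terms present, take one with the largest $|a_i|$. Its pole $(\pi\sqrt{-1}-c_i)/a_i$ is a pole of no other term. This is a contradiction.

(b) By induction we can take the $z_i$ themselves as $\zeta^\ell$. Since $h_i$ is a fractional linear function of $e^{z_i}$, the first assertion follows.

A linear combination of the partial derivatives has the form $\sum_i\delta_i\Lambda_i$, where $\Lambda_i$ is an affine function of the outputs of the layer below $i$. Suppose that it vanishes. Take $i$ with $\Lambda_i\ne0$ in the lowest possible layer. This cannot be the output neuron, for then there would be only one term. As a polynomial in the independent variables, $\delta_i\Lambda_i$ has degree two in $h_i$. Every other term has degree at most one in $h_i$, a contradiction. ■

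The next lemma excludes neurons which never receive an error signal.

**Lemma A.2.** *Fix $v$. Every solution of $\dot x=g_v(x)$ exists for all $t\ge0$. Along it, every $\delta_i(v)$ is eventually positive.*

**Proof:** The velocity of each layer is bounded by a polynomial in the weights of the higher layers. This gives global existence, layer by layer.

We prove from the top down that $\delta_i>0$ eventually and that $\int^\infty\delta_i\,dt=\infty$. This holds at the output. Suppose that it holds for all $k$ in the layer above $i$, with $\delta_k>0$ for $t\ge t_0$. Then $\dot w_{ki}=\delta_kh_i>0$, and
$$\delta_i=(1-h_i)\sum_kw_{ki}\dot w_{ki}.$$
So the negative part of $\delta_i$ has integral at most $\frac12\sum_kw_{ki}(t_0)^2$ over $[t_0,\infty)$.

Let $h(t)$ be the output of the layer below $i$. Then
$$z_i(t)=b_i(t_0)+\sum_jw_{ij}(t_0)h_j(t)+\int_{t_0}^t\delta_i(\tau)\big(1+h(\tau)\cdot h(t)\big)\,d\tau .$$
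The last factor lies between $1$ and a constant, also when $h=v$. Hence $z_i$ is bounded below, and $h_i\ge c>0$. It follows that every $w_{ki}\to+\infty$, and so $\delta_i>0$ eventually.

If $\int^\infty\delta_i\,dt$ were finite, $z_i$ would be bounded. Then $\delta_i\ge c\,\delta_k$ eventually, contradicting $\int^\infty\delta_k\,dt=\infty$. ■

**Proof of Theorem 3.4:** Let $M$ be a control orbit of either family. At each $x\in M$, the vector $g_v(x)$ is tangent to $M$ for all $v$ near $v_*$. By analyticity it is tangent for all $v$. Therefore:

$(\ast)$ A linear form which vanishes on $M$ vanishes at $g_v(x)$, for all $x\in M$ and all $v$.

An integral curve of $g_{v_*}$ which starts in $M$ stays there for a while, and it is analytic in time. By Lemma A.2, neither $\delta_i$ nor $\delta_i+\delta_{i'}$ can vanish identically on $M\times\mathbb R^d$.

Consider the following conditions on a state: $z_i$ is constant in $v$; $z_i\equiv\pm z_{i'}$; $\delta_i\equiv0$; a given linear form with rational coefficients vanishes. There are countably many of them, and each is the vanishing of an analytic function of $x$. So each holds either on all of $M$ or on a null subset of $M$. Fix $x\in M$ satisfying only those conditions which hold on all of $M$. Let $\mathcal C$ group the neurons of each hidden layer which have the same function $z_i$ at $x$.

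We show, from the bottom up, that at $x$ no hidden $z_i$ is constant and no two in a layer are opposite. Assume this for the layer below. By Lemma A.1(a), the function $1$ and the outputs $h_J$ of its classes are linearly independent. For the input layer this is clear. Write
$$z_i=b_i+\sum_Jw_{iJ}h_J,\qquad w_{iJ}=\sum_{j\in J}w_{ij}.$$

If $z_i$ is constant, then $w_{iJ}=0$ on $M$. By $(\ast)$, $|J|\delta_ih_J\equiv0$, which was excluded. If $z_i=\pm z_{i'}$, then $b_i=\pm b_{i'}$ and $w_{iJ}=\pm w_{i'J}$ on $M$. By $(\ast)$, $\delta_i\equiv\pm\delta_{i'}$, and the minus sign was excluded. This completes the induction.

It also shows that neurons of one class have the same bias, the same sums $w_{iJ}$ and the same $\delta_i$. By Lemma A.1(a), the functions $\delta_I$ of the classes of a layer are linearly independent at $x$. Since
$$\delta_i=\sigma'(z_i)\sum_I\Big(\sum_{k\in I}w_{ki}\Big)\delta_I,$$
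neurons of one class have equal outgoing sums as well. Thus $x\in\mathcal L(\mathcal C)$, and by invariance $M\subset x+\mathcal B(\mathcal C)$.

Suppose that the rows of a hidden layer of the quotient network satisfy a rational relation, $\sum_Iq_Iw_{IJ}=0$ for all $J$. This relation holds on $M$, so $(\ast)$ gives $\sum_Iq_I\delta_I\equiv0$. Hence $q=0$. By Lemma A.1(b), the partial derivatives of the quotient network are linearly independent. Equivalently, the vectors $g_v(x)$ span $\mathcal B(\mathcal C)$. Therefore $M$ is open in $x+\mathcal B(\mathcal C)$.

Now let $x'\in M$ be balanced for some partition $\mathcal C'$. By invariance, $M\subset x'+\mathcal B(\mathcal C')$. So $\mathcal B(\mathcal C)\subset\mathcal B(\mathcal C')$, which means that $\mathcal C$ is at least as coarse as $\mathcal C'$. Thus $\mathcal C(x')$ exists and equals $\mathcal C$ throughout $M$. In particular, $M$ is an open subset of $S(x)$.

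The set $S(x)$ is an affine space with finitely many affine subspaces removed. Each of these has codimension at least two, because uniting two classes imposes an equation on the biases and another on the incoming weights. So $S(x)$ is connected.

The removed subspaces do not constrain the output bias. For fixed values of the other parameters, $\Omega$ restricts this bias to a translate of $U$ which depends continuously on them. So $S(x)\cap\Omega$ is connected as well. Each of the two sets is a disjoint union of open control orbits of the corresponding family, and hence is a single orbit. ■

### A.2 Proof of Lemma 3.8

This is a version of the Lyapunov–Perron construction. Assume that $\xi^*=0$. Choose $\beta\in(0,1/2)$ such that $B=D\Phi(0)+\beta I$ has no eigenvalue on the imaginary axis. With $\xi^n=n^{-\beta}\zeta_n$, the recursion becomes
$$\zeta_{n+1}=(I+B/n)\zeta_n+e_n(\zeta_n)/n .$$
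Here $e_n$ is continuous, and $e_n=O(n^{-\beta}+n^{\beta-1/2})$ uniformly on bounded sets.

Split the space into the stable and unstable subspaces of $B$, marked by $-$ and $+$. Choose norms on them such that, for large $n$, both $(I+B/n)|_-$ and $(I+B/n)^{-1}|_+$ have norm at most $1-c/n$.

Let $\mathcal Z$ be the set of sequences $(\zeta_n)_{n\ge n_0}$ with $\|\zeta_n^\pm\|\le1$. It is convex, and compact in the product topology. Define a continuous map $\zeta\mapsto\tilde\zeta$ on $\mathcal Z$ by $\tilde\zeta^-_{n_0}=0$ and
$$\tilde\zeta^-_{n+1}=(I+B/n)\zeta_n^-+e_n^-(\zeta_n)/n,\qquad\tilde\zeta_n^+=(I+B/n)^{-1}\big(\zeta^+_{n+1}-e_n^+(\zeta_n)/n\big).$$
If $n_0$ is so large that $\|e_n^\pm\|\le c$ for $n\ge n_0$, this maps $\mathcal Z$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. The fixed point is a bounded solution of the recursion, and so $\xi^n=O(n^{-\beta})$. ■
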